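# The Optimal Settling-Time Exponent of Hölder Feedback for Single-Input Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a static feedback of prescribed Hölder regularity can bring a controllable single-input linear system to rest. Let the order be $n\ge2$, let $0<\alpha<1$, and put $\gamma=(1-\alpha)/(n-(n-2)\alpha)$. We first show that every $\alpha$-Hölder finite-time stabilizer has settling time at least $c\|x\|^\gamma$ along a ray near the origin. We then construct a global finite-time stabilizer, $\alpha$-Hölder on bounded sets and smooth away from the origin, with settling time at most $C\|x\|^\gamma$ near the origin. Weighted homogeneous $\alpha$-Hölder feedback for the integrator chain cannot exceed the exponent $(1-\alpha)/n$, so it is suboptimal whenever $n\ge3$. Finally, for several inputs, we determine the optimal exponent within a factor of two.

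## I. Introduction

Finite-time stability (FTS) requires a closed loop that is not Lipschitz at the equilibrium, so speed is paid for with regularity. Haimo [2] characterized FTS of scalar systems. Bhat and Bernstein gave its Lyapunov theory [3] and its relation to homogeneity [4]. The standard continuous finite-time controllers for integrator chains are homogeneous [4]–[6], as are the recent optimal-control designs of [7].

Garg and Panagou [1] build their controllers from a single power $\alpha\in(0,1)$. For $\dot x=Ax+Bu$ with $B$ invertible, they use the $\alpha$-Hölder term $x\|x\|^{\alpha-1}$, and their Lyapunov inequality gives the settling time $T(x)\le C\|x\|^{1-\alpha}$. For a single input they apply the same power recursively, with $\alpha>(n-1)/n$. That controller is not continuous: for $n=2$ it contains a nonzero multiple of $|x_1|^{\alpha-1}x_2$. This raises the question of how much of the rate $\|x\|^{1-\alpha}$ survives with one input if the feedback keeps the regularity it has in the invertible case.

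The closest lower bound that we know is in [8]. It gives $T(x)\ge c\|x\|^{1-\alpha}$ whenever $\|\dot x\|\le C\|x\|^\alpha$, with equality in order for a radial field. Its authors point out that an integrator chain cannot realize radial fields. Sharp bounds that account for the plant are known for open-loop control cost [9] and for the overshoot of linear feedback [10].

We show that, for one input and $n\ge2$, the best exponent is exactly
$$\gamma=\frac{1-\alpha}{n-(n-2)\alpha}.\tag{1}$$
Homogeneous feedback gives at most $(1-\alpha)/n$. At the threshold $\alpha=(n-1)/n$ of [1], these two exponents are $1/(3n-2)$ and $1/n^2$. As $\alpha\to1$, their ratio tends to $n/2$.

The main difficulty is attaining (1). On the time scale of an optimal motion, the first $n-2$ states of the chain can change an $\alpha$-Hölder input by only a vanishing fraction of its size. Our controller amplifies this small influence in the last two states.

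Section II fixes the definitions, and Section III proves the lower bounds. The optimal controller is constructed in Section IV. Section V treats several inputs, and Section VI concludes.

## II. Overview of Finite-Time Stability

Consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\tag{2}$$
with $(A,B)$ controllable, $B$ of full column rank, and a continuous feedback $u=k(x)$. The origin is *finite-time stable* if it is a Lyapunov stable equilibrium and every solution starting near it reaches it in finite time. It is *globally* so if every solution reaches it. The settling time $T(x)$ is the supremum of the arrival times of the solutions starting at $x$.

A feedback is $\alpha$-Hölder on a set if $\|k(x)-k(x')\|\le\Gamma\|x-x'\|^\alpha$ there for some $\Gamma$. Let $\gamma^*$ be the supremum of the exponents $\gamma'$ for which some finite-time stabilizer, $\alpha$-Hölder near the origin, satisfies $T(x)\le C\|x\|^{\gamma'}$ near the origin.

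By Brunovský's theorem [11], linear changes of state and input and a linear feedback turn (2) into decoupled integrator chains. The longest has length $\nu$, the least integer with $\operatorname{rank}[B,\dots,A^{\nu-1}B]=n$. These operations preserve Hölder continuity on bounded sets and settling exponents. For one input we may therefore assume
$$\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=u.\tag{3}$$

### A. Notations

Norms are Euclidean, $e_1=(1,0,\dots,0)$, and $\xi_+=\max(\xi,0)$. We fix $\alpha\in(0,1)$ and put
$$a=\frac2{1-\alpha},\qquad b=\frac{1+\alpha}2=1-\frac1a,\qquad\lambda=\frac\alpha b=\frac{a-2}{a-1},\qquad r=a+1 .$$
Thus $a\alpha=a-2$, $0<\lambda<1$ and $\gamma=1/(a+n-2)$. The letters $c,C$ denote positive constants that may change between occurrences. A *dyadic interval* has the form $[iD,(i+1)D]$, with $i\in\mathbb Z$ and $D$ an integer power of two.

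## III. Lower Bounds on the Settling Time

**Theorem 1.** *Let $k$ be a finite-time stabilizer of (2) that is $\alpha$-Hölder near the origin. There are a vector $e\ne0$ and $c>0$ such that, for all small $s>0$:*

1. *$T(se)\ge c\,s^{1/(\nu-1+a/2)}$;*
2. *if there is one input and $n\ge2$, then $T(se)\ge c\,s^\gamma$.*

*Proof.* Work in Brunovský coordinates, where $k(0)=0$. Let $e$ be the first coordinate vector of a longest chain. For small $s$, a solution from $se$ stays where $k$ is Hölder. Let $T$ be its arrival time; we may assume $T\le1$. Every coordinate vanishes at time $T$, so its maximum modulus on $[0,T]$ is at most $T$ times that of its derivative.

For the first claim, let $M=\max\|x(t)\|$. Then $M\le CTM^\alpha$, so $M\le CT^{a/2}$. Hence $s\le T^{\nu-1}M\le CT^{\nu-1+a/2}$.

For the second, let $M_i=\max|x_i(t)|$ and $\varphi(\xi)=k(0,\dots,0,\xi)$. Since $M_i\le TM_n$ for $i<n$,
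$$|\dot x_n-\varphi(x_n)|\le E:=C(TM_n)^\alpha .$$
Now $x_n(0)=x_n(T)=0$. If $\xi\ne0$ is a value of $x_n$, then one of the derivatives $\dot x_n$ at the first and last visits to $\xi$ is nonnegative and the other is nonpositive. Thus $|\varphi(\xi)|\le E$, and so $|\dot x_n|\le2E$ throughout. It follows that $M_n\le CT^{1+\alpha}M_n^\alpha$, that is, $M_n\le CT^{a-1}$. Therefore $s\le T^{n-1}M_n\le CT^{a+n-2}$. ∎

Call a feedback for (3) *weighted homogeneous* if, for some $\omega>n$ and all $\tau>0$,
$$k(\tau^\omega x_1,\tau^{\omega-1}x_2,\dots,\tau^{\omega-n+1}x_n)=\tau^{\omega-n}k(x).$$
This is the class used in [4]–[6], with the negative degree normalized to $-1$.

**Theorem 2.** *If a weighted homogeneous finite-time stabilizer of (3) is $\alpha$-Hölder near the origin, then $T(se_1)\ge T(e_1)s^{(1-\alpha)/n}$ for $0<s\le1$.*

*Proof.* We have $k(se_1)=s^{(\omega-n)/\omega}k(e_1)$. Also $k(e_1)\ne0$, since otherwise every $se_1$ is an equilibrium. Hölder continuity forces $\omega\ge n/(1-\alpha)$. Rescaling solutions gives $T(se_1)=s^{1/\omega}T(e_1)$. ∎

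## IV. A Controller with the Optimal Exponent

**Theorem 3.** *Let (2) have one input and $n\ge2$. There is a feedback, $\alpha$-Hölder on bounded sets and $C^\infty$ away from the origin, for which the origin is globally finite-time stable and*
$$T(x)\le C\|x\|^\gamma\qquad(\|x\|\le1).$$
*Consequently $\gamma^*=\gamma$.*

We prepare the proof with three lemmas on the dynamics and one on smoothing. The first gives a planar system that can be launched from rest, or stopped, by arbitrarily small inputs. A dyadic schedule of launches and stops then moves $x_{n-2}$ at a guaranteed average speed, and this motion steers the remaining states.

Two ingredients have antecedents elsewhere. The planar loops resemble those of Vinograd's unstable attractor [12], and the schedule follows the pattern of a binary indexed tree [13].

### A. A Planar System

Fix $\mu\in(0,1)$ and $\kappa_0\in(0,1/4]$ with $b+(1+\kappa_0)^\lambda<2(1-\mu)^\lambda$. For $0<\kappa\le\kappa_0$, let $g$ be the odd function on $\mathbb R^2$ given for $y_1\ge0$ by
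$$g(y)=b\kappa^2y_1^\alpha-|y_2-\kappa y_1^b|^\lambda+2(-y_2-\mu y_1^b)_+^\lambda .$$
This formula is odd on $y_1=0$. Since $b\lambda=\alpha$, the function $g$ is $\alpha$-Hölder on bounded sets. For a continuous input $w$, consider
$$\dot y_1=y_2,\qquad\dot y_2=g(y)+w,\tag{4}$$
and put $N(y)=\max\{|y_1|^{1/a},|y_2|^{1/(a-1)}\}$.

Write $\sigma=|y_1|^{1/a}$. For $y_1>0$, let $m=y_2/y_1^b$ and $g=y_1^\alpha G(m)$. Then
$$\dot\sigma=m/a,\qquad\sigma\dot m=-F(m)+w/y_1^\alpha,\qquad F(m)=bm^2-G(m).\tag{5}$$
We have $F(\kappa)=0$. The choice of $\mu$ and $\kappa_0$ also gives
$$\begin{aligned}&G(m)\le-\tfrac12m^\lambda\quad(m\ge1),&&F(m)\ge\tfrac12|m-\kappa|^\lambda\quad(-\mu\le m\le1),\\&G(m)\ge0\quad(m\le-1),&&F(-1)<0 .\end{aligned}\tag{6}$$
For the lower bound on $F$, use $\kappa^2-m^2\le2\kappa|m-\kappa|\le\frac12|m-\kappa|^\lambda$ when $|m|\le\kappa$.

Let $Q=\{y_1>0,\ y_2>0\}$ and $H=\{y_1\ge0,\ y_2\ge-y_1^b\}$. Along a solution, call the input

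- *braking* if $w<0$ when $y\in Q$, $w>0$ when $y\in-Q$, and $w=0$ otherwise;
- *upward* if $w>0$ when $y\in-Q$, and $w\ge0$ when $y\notin Q$.

**Lemma 1.** *There is $C_0\ge1$, independent of $\kappa$ and $w$, with the following properties.*

1. *Under a braking input, $N(y(t))\le C_0N(y(0))$, and $y(t)=0$ for $t\ge C_0N(y(0))$.*
2. *Under an upward input, $H$ is forward invariant. If $N(y)\le N_*$ throughout, then $y$ enters $H$ within time $C_0N_*$.*

*Proof.* Call a time interval a *passage* if on its interior $y_1>0$ and $w\le0$, with $w<0$ whenever $y\in Q$. During a passage, $\dot m<0$ whenever $m\ge-\mu$. There are therefore at most three successive phases.

- For $m\ge1$, we have $N=y_2^{1/(a-1)}$ and $\dot y_2\le-\frac12y_2^\lambda$. Hence $\dot N\le-c$.
- For $-\mu\le m\le1$, we have $N=\sigma$. Using $m$ as the variable, (5) and (6) bound both $|d\log\sigma/dm|$ and $\sigma^{-1}|dt/dm|$ by $2|m-\kappa|^{-\lambda}$. This is integrable, uniformly in $\kappa$.
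- For $m\le-\mu$, we have $\dot\sigma\le-\mu/a$. If $w=0$ in this phase, $N$ is nonincreasing, because $\dot y_2\ge0$ for $m\le-1$.

Thus the duration of a passage and the maximum of $\sigma$ on it are at most $C$ times the initial value of $N$. Under braking, the same bound holds for the maximum of $N$. Since $g$ is odd, the mirror statements hold for $y_1<0$.

Under braking, each interval on which $y_1\ne0$ is a passage or its mirror image. Since $F(-1)<0$, a passage starting with $m\ge-1$ can end only at the origin. A passage that ends elsewhere is followed by a mirrored one starting with $m=+\infty$. So the origin is reached after at most two passages, with the stated bounds. No solution leaves the origin, as we see by applying the bound on $N$ at times decreasing to a supposed departure time.

Under an upward input, the field points strictly into $H$ at its nonzero boundary points. Outside $H$, $y_1\ge0$ implies $\dot y_1<0$. A solution leaving $H$ through the origin would therefore have $y_1<0$ immediately afterwards. It would be on a mirrored passage, and the bound on $\sigma$, applied at times decreasing to the departure time, excludes this.

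Finally, outside $H$ and for $y_1>0$, we have $\dot\sigma<-1/a$. Within time $aN_*$, the solution enters $H$ or starts a mirrored passage. Such a passage ends with $y_1=0$ and $y_2\ge0$, hence in $H$. ∎

### B. The Control Law

Assume $n\ge3$. Choose an integer $j\ge1$ and a power of two $\varepsilon\le1/32$ such that
$$\vartheta:=2^{-1/r}+2^{-j/r}+(4\varepsilon)^{1/r}\sum_{i\ge1}2^{-i/r}<1.\tag{7}$$
Then fix $\kappa\le\kappa_0$ so small that
$$\kappa^2\le\tfrac12(\varepsilon\kappa/2)^\lambda,\qquad 2C_0^r\,r\kappa/a<\varepsilon.\tag{8}$$
One further parameter $\delta>0$ will be chosen last. Until then, $c$ and $C$ are independent of $\delta$ and of the solution.

**A Lyapunov function for the first states.** Put $z=(x_1,\dots,x_{n-2})$, $p=x_{n-2}$ and $v=x_{n-1}$. Then $\dot z=A_0z+B_0v$ is a chain of order $n-2$. We use Korobov's controllability function [14]. Define
$$P(\tau)=\int_0^\tau(\tau-t)^{2a+1}e^{-A_0t}B_0B_0^Te^{-A_0^Tt}\,dt .$$
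Both $P$ and $P'$ are positive definite, and $P_{il}(\tau)=\tau^{r_i+r_l}P_{il}(1)$ with $r_i=a+n-1-i$. Hence $z^TP(\rho_0)^{-1}z=1$ defines an even function $\rho_0(z)$, with $\rho_0(0)=0$. It is positive and smooth for $z\ne0$, and homogeneous of degree one for the weights $r_i$.

Integration by parts gives $A_0P+PA_0^T=\tau^{2a+1}B_0B_0^T-P'$. With $\zeta=P(\rho_0)^{-1}z$, implicit differentiation yields
$$\nabla\rho_0=\frac{2\zeta}{\zeta^TP'\zeta},\qquad\nabla\rho_0\cdot A_0z=-1+\frac{\rho_0^{2a+1}(B_0^T\zeta)^2}{\zeta^TP'\zeta}.$$
In particular, $\nabla\rho_0\cdot A_0z=-1$ wherever $\partial_p\rho_0=0$.

Put $\eta=\delta^{a+1/2}$ and $\rho(z)=\rho_0(z/\eta)$. For $z\ne0$,
$$\dot\rho=f+\frac{hv}{\eta\rho^a},\tag{9}$$
where $f$ and $h$ are the functions $\nabla\rho_0\cdot A_0z$ and $\rho_0^a\partial_p\rho_0$ evaluated at $z/\eta$. Both are homogeneous of degree zero, and $h$ is odd. By homogeneity and compactness, there are $\bar h,h_*>0$, independent of $\delta$, such that $|h|\le\bar h$ everywhere and $f\le-1/2$ wherever $|h|\le4h_*$. Homogeneity also gives
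$$|f|\le C,\qquad|\dot\rho|+\rho|\dot h|\le C\Big(1+\frac{|v|}{\eta\rho^a}\Big).\tag{10}$$

**A small drift.** Define
$$\theta=\delta\rho\Big(\frac\rho{1+\rho}\Big)^{2n},\qquad\beta(z)=-\frac{\varepsilon}{2r\bar h}\,h\,\theta^a,\qquad\beta(0)=0 .$$
For fixed $\delta$, the derivatives of $\beta$ of order at most three are $O(\rho^{a(2n+1)-3r_1})$ near zero. This exponent is positive, so $\beta\in C^3$.

Along (3), $\dot\beta$ is a function of $x_1,\dots,x_{n-1}$, and $\ddot\beta$ is a $C^1$ function of $x$. Set
$$y=(x_{n-1}-\beta,\ x_n-\dot\beta),\qquad u=\ddot\beta+g(y)+w(z,y).\tag{11}$$
The map $x\mapsto\xi=(z,y)$ is a triangular $C^2$ diffeomorphism fixing the origin. In these coordinates, $y$ obeys (4) and $\dot p=v=\beta+y_1$.

**Launching and stopping regions.** Put
$$L(\sigma)=\frac{a\sigma^r}{r\kappa},\qquad\ell=L(\sigma),\qquad s=L(\theta).$$
Apart from the drift, $\ell$ is the distance covered by $p$ while $y$ travels out from zero along $m=\kappa$.

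For a dyadic rational $q\neq0$, let $\Lambda_q$ be the power of two for which $q/\Lambda_q$ is an odd integer. Let $\Lambda_0=\infty$. Define the open sets
$$W=\bigcup_q\big\{z\ne0,\ \ \Lambda_q>s,\ \ 0<q-p<\varepsilon(\ell+s),\ \ \ell<\tfrac34\Lambda_q\big\},$$
$$O=\{z\ne0,\ \ h<-h_*,\ \ N(y)<\delta\rho\}\setminus\overline W .$$
The set $W$ places a wall of height $\frac34\Lambda_q$ just before each $q$ with $\Lambda_q>s$. The controller will brake inside the walls and push in $O$. The union is locally finite where $z\ne0$. So each point of $\overline W$ with $z\ne0$ satisfies, for some $q$,
$$\Lambda_q\ge s,\qquad0\le q-p\le\varepsilon(\ell+s),\qquad\ell\le\tfrac34\Lambda_q.\tag{12}$$

Let $\bar w=\frac18(\varepsilon\kappa/2)^\lambda\theta^{a-2}$, and define
$$w_1(\xi)=\Big(\inf_{\xi'}\big\{\|\xi-\xi'\|+\bar w(\xi')^{1/\alpha}\mathbf 1_O(\xi')\big\}\Big)^\alpha .$$
Let $w_2(\xi)$ be the distance from $\xi$ to the complement of $\{y\in Q\}\setminus\overline O$. Finally, set
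$$w(\xi)=w_1(\xi)-w_2(\xi)-w_1(-\xi)+w_2(-\xi).$$

The function $w_1$ is $\alpha$-Hölder, positive exactly on $O$, and at most $\bar w$. The function $w_2$ is Lipschitz. Hence (11) is $\alpha$-Hölder on bounded sets, and the closed loop is invariant under $\xi\mapsto-\xi$. The definitions give three further properties.

- **(W1)** The input is braking outside $\overline O\cup(-\overline O)$. In particular, it is braking where $N>\delta\rho$ and on $W\cap\{h<0\}$.
- **(W2)** Where $z\ne0$ and $h<h_*$, the input is upward. If in addition $y_1\ge0$, then $w\le\bar w$.
- **(W3)** On $O$, $w\ge w_1>0$. Near any point with $z\ne0$, we have $w_1\ge\min\{\operatorname{dist}(\cdot,O^c),c'\}^\alpha$ for some $c'>0$ depending on that point and on $\delta$.

### C. Analysis of the Closed Loop

Call a solution *confined* on a time interval if $z\ne0$ and $N(y)\le2C_0\delta\rho$ there. The next lemma is the main estimate. It applies to every solution, including those that are only partly launched.

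**Lemma 2.** *There are $K_1,c_1>0$, independent of $\delta$, with the following property. Suppose a solution is confined on a compact time interval of length at least $K_1\delta\rho_*$, and on that interval*
$$y\in H,\qquad h<-h_*,\qquad\rho_*/2\le\rho\le2\rho_*,\qquad(\max\theta/\min\theta)^r\le2 .$$
*Then $p$ increases by at least $c_1(\delta\rho_*)^r$.*

*Proof.* Put $\theta_0=\min\theta$, $s_0=L(\theta_0)$ and $\hat\sigma=\max\{\sigma,\theta_0\}$. Then
$$s_0\le s\le2s_0,\qquad c\theta_0^a\le\beta\le\varepsilon\theta_0^a/r.\tag{13}$$
In particular, $p$ is strictly increasing.

*Step 1: a bound on the growth of $\ell$.* By (8), $G(m)\le-\frac12(\varepsilon m/2)^\lambda$ for $m\ge(1+\varepsilon)\kappa$. In the region $y_2\ge(1+\varepsilon)\kappa\hat\sigma^{a-1}$, this and (W2) give
$$\dot y_2\le-\tfrac14(\varepsilon y_2/2)^\lambda,$$
while $\hat\sigma$ is nondecreasing. The solution leaves this region within time $C\delta\rho_*$ and does not return. Discard this initial period, and let $p_0$ be the position at its end.

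From now on, $N\le\hat\sigma$. Where $\sigma>\theta_0$, we also have $\dot\ell=(m/\kappa)y_1\le(1+\varepsilon)\dot p$. Hence
$$\ell(t)\le\ell(t')+s_0+(1+\varepsilon)\big(p(t)-p(t')\big)\qquad(t'\le t).\tag{14}$$

Let $\Lambda_*$ be the largest power of two not exceeding $L(\delta\rho_*/2)$. In Steps 2 and 3, $J=[q,q+D]$ is a dyadic interval with $16s_0\le D\le\Lambda_*/2$. Split it into its *body* $J'=[q,q+(1-4\varepsilon)D]$ and its *tail* $J''$. The tail is a dyadic interval of length $4\varepsilon D$.

*Step 2: stopping.* Suppose that $q'=q+D$ is a multiple of $2D$, and that $\ell\le D/4$ at some time when $p\in J'$. We claim that $y=0$ when $p$ reaches $q'$, if it does so.

At the given time, $q'-p\ge4\varepsilon D>\varepsilon(\ell+s)$. From then until arrival, (14) gives $\ell<\frac32D\le\frac34\Lambda_{q'}$. Let $t'$ be the last time before arrival at which $q'-p\ge\varepsilon(\ell+s)$. Between $t'$ and arrival the state lies in $W$, so the input is braking.

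By Lemma 1, $y$ vanishes within time $C_0\hat\sigma(t')$. By (8) and (13), during that time $p$ advances by at most
$$2C_0^r\hat\sigma(t')^r=2C_0^r\frac{r\kappa}aL(\hat\sigma(t'))<\varepsilon(\ell(t')+s_0)\le q'-p(t').$$
So $y$ vanishes before arrival, and it remains zero until then.

*Step 3: launching.* Suppose $y=0$ when $p=q$, and call this time $0$. We claim that $p$ spends at most $CD^{1/r}$ in $J'$.

Near the launch point, (12) can hold only for $q$ itself. Indeed, any other $q'$ with $\Lambda_{q'}\ge s$ has $|q'-q|\ge\min\{\Lambda_{q'},D\}\ge s$. Thus $O$ contains all nearby points with $p>q$. By (13) and (W3), for small $t>0$ the solution lies in $O$ and
$$w(t)\ge c't^\alpha.\tag{15}$$
Here and below, $c'>0$ may depend on the solution and on $\delta$.

We next show that $y_2\ge\kappa y_1^b$ as long as the solution stays in $O$. Otherwise, let $t'\ge0$ be the last time before a violation at which this inequality holds.

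- If $y(t')\ne0$, then $t'>0$ and $m(t')=\kappa$. By (5), $\dot m(t')>0$, a contradiction.
- If $y(t')=0$, then $-1\le m<\kappa$ just after $t'$. Hence $\sigma\le t-t'$, $|y_2|\le(t-t')^{a-1}$ and $|g|\le C(t-t')^{a-2}$. On the other hand, $w\ge c'(t-t')^\alpha$, by (15) if $t'=0$ and by $w(t')>0$ otherwise. Since $a-2>\alpha$, integration gives $y_2\ge c'(t-t')^{1+\alpha}$ for small $t-t'$. This contradicts the bound on $|y_2|$.

It follows that $y_1$ is nondecreasing. It cannot vanish on an interval, because $w>0$. So for $t>0$ we have $m\ge\kappa$, and therefore
$$\sigma\ge\kappa t/a,\qquad\dot\ell\ge y_1.\tag{16}$$
By (13), the drift contributes at most $(\varepsilon\theta_0^a/r)(a\sigma/\kappa)\le\varepsilon L(\hat\sigma)$ to $p-q$. Hence
$$p-q\le\ell+\varepsilon(\ell+s_0).\tag{17}$$

Suppose the solution first leaves $O$ at a positive time with $p\in J'$. By (14), $L(\hat\sigma)<2D\le\Lambda_*$, so $N<\delta\rho$. The exit point must therefore satisfy (12) for some $q'>q$.

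If $q'<q+D$, then $q'-q\ge\Lambda_{q'}$. However, (12) and (17) give
$$q'-q\le(1+2\varepsilon)\ell+2\varepsilon s\le\big(\tfrac34(1+2\varepsilon)+2\varepsilon\big)\Lambda_{q'}<\Lambda_{q'} .$$
If $q'\ge q+D$, then $4\varepsilon D\le q'-p\le\varepsilon(\ell+s)<3\varepsilon D$. Both cases are impossible.

Thus (16) holds throughout $J'$. It gives $p-q\ge ct^r$, which proves the claim.

*Step 4: induction on the scale.* Let $\tau(I)$ denote the time that $p$ spends in $I$. We show that, for some $M$ independent of $\delta$,
$$\tau(I)\le M|I|^{1/r}\tag{18}$$
for every dyadic interval $I\subset[p_0,\infty)$ with $|I|\le\Lambda_*$.

If $|I|<2^{j+4}s_0$, the drift suffices: by (13), $\tau(I)\le C|I|/\theta_0^a\le C|I|^{1/r}$.

Otherwise write $I=[q,q+\Lambda]$, and assume (18) for shorter intervals. Put
$$J_i=[q+2^{-i}\Lambda,\ q+2^{1-i}\Lambda],\qquad1\le i\le j .$$
These intervals are visited in the order $J_j,\dots,J_1$. Each satisfies the conditions on its length and right endpoint in Steps 2 and 3.

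If $\ell>|J_i|/4$ whenever $p\in J_i'$, then $\dot p\ge c|J_i|^{a/r}$ there, so
$$\tau(J_i')\le C|J_i|^{1/r}.\tag{19}$$
Consider the first interval on which this condition on $\ell$ fails, if there is one. By Step 2, $y=0$ at its right endpoint, if that is reached. Applying Step 2 repeatedly, every later $J_i$ that is reached is entered with $y=0$. By Step 3, it satisfies (19). So (19) fails for at most one $i$.

Apply the induction hypothesis to that exceptional $J_i$, to $[q,q+2^{-j}\Lambda]$, and to all the tails. With (7), this gives
$$\tau(I)\le(\vartheta M+C)\Lambda^{1/r}.$$
Since $\vartheta<1$, a sufficiently large $M$ closes the induction.

Finally, up to its endpoints, $[p_0,p_0+\Lambda_*]$ is a union of dyadic intervals with at most two of each length. By (18), $p$ spends at most $C\Lambda_*^{1/r}\le C\delta\rho_*$ in it. Also $\Lambda_*\ge c(\delta\rho_*)^r$. Taking $K_1$ large proves the lemma. ∎

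**Lemma 3.** *For sufficiently small fixed $\delta$, there is $C_1\ge1$ such that every solution of (3), (11) satisfies, with $R=\rho(z)+N(y)$,*
$$R(t)\le C_1R(0)\quad(t\ge0),\qquad R(t)=0\quad(t\ge C_1R(0)).\tag{20}$$

*Proof.* On a confined interval, $|v|\le C(\delta\rho)^a$. Thus (10) gives
$$|\dot\rho|+\rho|\dot h|\le C\delta^{-1/2}.\tag{21}$$
Fix $K=\max\{K_1,8C_0^2\}$. Over a confined interval of length at most $3K\delta\rho$, the quantities $\log\rho$, $\log\theta$ and $h$ change by $O(K\delta^{1/2})$. Take $\delta$ so small that on such an interval $\rho$ and $\theta^r$ vary by factors less than two, and $h$ varies by less than $h_*$.

*Confinement.* By (W1) and Lemma 1, there is a first time $t_0\le C_0N(0)$ at which $N\le\delta\rho$. Before it, $\rho<N/\delta\le C_0N(0)/\delta$. If $z(t_0)=0$, the origin has been reached.

Otherwise the solution is confined from $t_0$ until $z$ vanishes. To see this, suppose $t$ is the first later time with $N=2C_0\delta\rho>0$. Let $t'$ be the last time before $t$ with $N=\delta\rho$. The input is braking between them, so $t-t'\le C_0\delta\rho(t')$ and $N(t)\le C_0\delta\rho(t')$. But $\rho(t)>\rho(t')/2$ by (21), a contradiction.

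*The sign of $v$.* Define $\rho_i=\rho(t_i)$ and $t_{i+1}=t_i+K\delta\rho_i$. Let $t\in[t_i,t_{i+1}]$ with $i\ge1$, and suppose $h(t)\le0$. Throughout the preceding period of length $4C_0^2\delta\rho(t)$, we have $h<h_*$ and $N\le4C_0\delta\rho(t)$. By (W2) and Lemma 1, $y(t)\in H$. Symmetrically, $h(t)\ge0$ implies $y(t)\in-H$.

Hence $hy_1\le0$. Since also $h\beta\le0$, equation (9) becomes
$$\dot\rho=f-\frac{|h||v|}{\eta\rho^a}\qquad(t\ge t_1).$$

*Decay.* Let $i\ge1$. If $|h(t_i)|\le3h_*$, then $\dot\rho\le-1/2$ on $[t_i,t_{i+1}]$. Otherwise $|h|>2h_*$ there, and Lemma 2 or its mirror image gives $\int|v|\,dt\ge c_1(\delta\rho_i)^r$. Since $\delta^r/\eta=\delta^{1/2}$, we then obtain
$$\rho_{i+1}-\rho_i\le(CK\delta-c\delta^{1/2})\rho_i .$$
For sufficiently small $\delta$, both cases yield $\rho_{i+1}\le(1-K\delta/2)\rho_i$.

Therefore $\sum_{i\ge1}(t_{i+1}-t_i)\le2\rho_1$, and $\rho$ tends to zero at the limit of the $t_i$. By confinement, so does $N$. This proves (20) up to the first arrival at the origin. As in Lemma 1, the bound on $R$ excludes leaving the origin. ∎

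The feedback (11) may have nonunique solutions. The next lemma removes this defect by a standard compactness argument.

**Lemma 4.** *Let $k$ be $\alpha$-Hölder on bounded sets, and let $R(x)$ be continuous, proper and positive definite. Suppose every solution of (3) with $u=k(x)$ satisfies (20). Then there is a feedback $\tilde k$, $\alpha$-Hölder on bounded sets and $C^\infty$ away from zero, for which (20) holds with $4C_1$ in place of $C_1$.*

*Proof.* For $i\in\mathbb Z$, let $S_i=\{2^{i-1}\le R\le2^{i+1}C_1\}$. There is $d_i>0$ with the following property. If $|\tilde k-k|\le d_i$ on $S_i$, then every $\tilde k$-solution starting in $\{2^{i-1}<R\le2^i\}$ reaches $R=2^{i-1}$ within time $2^iC_1$, and does so before reaching $R=2^{i+1}C_1$. If there were no such $d_i$, the Arzelà–Ascoli theorem would give a $k$-solution violating (20).

Take a smooth partition of unity $(\phi_l)$ on $\mathbb R^n\setminus\{0\}$, supported in dyadic Euclidean annuli with bounded overlap. Put $\tilde k=\sum_l\phi_lk_l$ and $\tilde k(0)=0$, where $k_l$ is a mollification of $k$.

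Each support meets only finitely many $S_i$. We can therefore take $k_l$ so close to $k$ on that support that all the bounds $d_i$ hold. Taking it closer still, the Hölder seminorm of $\phi_l(k_l-k)$ is at most one plus twice that of $k$ on a slightly larger annulus. By bounded overlap, $\tilde k$ is $\alpha$-Hölder on bounded sets, including those containing zero.

Summing the times over the successive levels of $R$ gives (20) up to arrival. The bound on $R$ again excludes leaving the origin. ∎

*Proof of Theorem 3.* It suffices to treat (3).

For $n=2$, take $y=x$, $R=N$ and
$$u=g(y)-\operatorname{dist}(y,Q^c)+\operatorname{dist}(-y,Q^c).$$
The added input is braking, so Lemma 1 gives (20). For $n\ge3$, Lemma 3 gives (20) for the feedback (11).

In both cases the largest weight in $R$ is $a+n-2=1/\gamma$, and $\|y\|\le C\|x\|$ on the unit ball. Hence $R\le C\|x\|^\gamma$ there. Lemma 4 supplies the required feedback, and Theorem 1 gives $\gamma^*=\gamma$. ∎

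## V. The Multi-Input Case

**Theorem 4.** *If $\operatorname{rank}B=n$, then $\gamma^*=1-\alpha$. Otherwise $\nu\ge2$ and*
$$\frac{1-\alpha}{\nu-(\nu-2)\alpha}\le\gamma^*\le\frac{1-\alpha}{\nu-(\nu-1)\alpha}<1-\alpha .$$
*The two bounds on $\gamma^*$ differ by a factor less than two.*

*Proof.* The upper bounds are the first claim of Theorem 1. For the lower bounds, stabilize each Brunovský chain separately. Use Theorem 3 for chains of length at least two, and $u=-\operatorname{sign}(x)|x|^\alpha$ for chains of length one. The longest chain has the smallest exponent. The ratio of the two bounds is $(\nu-2+a)/(\nu-1+a/2)<2$. ∎

Thus the rate obtained in [1] for invertible $B$ is optimal among $\alpha$-Hölder feedbacks, and no controllable system with $\operatorname{rank}B<n$ can attain it.

## VI. Conclusions and Future Work

For every controllable single-input linear system of order $n\ge2$, the best settling exponent of $\alpha$-Hölder static feedback is $(1-\alpha)/(n-(n-2)\alpha)$, and it is attained. For the integrator chain with $n\ge3$, no weighted homogeneous feedback of the same regularity attains it.

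The construction establishes the exponent only. Its constants are not optimized, it relies on very thin switching regions, and we make no claim about its performance under noise or sampling. For several inputs with $\operatorname{rank}B<n$, the gap in Theorem 4 remains open.
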